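# The Number of Bits Needed to Replay Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Two executions of a training script on different hardware make different rounding errors, and on a nonconvex loss the discrepancy can grow exponentially. We study how much the first execution must record so that a later one can retrace it. The answer is an entropy of the run, defined by the large singular values of its linearized response to errors. We give a polynomial-time scheme whose log exceeds this entropy by at most a factor $1+\epsilon$. The log length, the replay accuracy and the required precision have no dependence on the number of parameters. We prove matching lower bounds, up to a polynomial change in the replay tolerance. For example, $T$ gradient steps on smooth losses with at most $k$ directions of negative curvature require about $kT$ bits in the worst case, in any dimension.

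## 1 Introduction

Fixing the data, initialization and random seeds does not make training reproducible. Different accelerators add floating-point numbers in different orders, and even a one-bit change can lead to a substantially different network (Summers and Dinneen, 2021). This makes it hard to reproduce published models and to audit claims about how they were trained.

For convex losses, Ahn et al. (2022) determine the limits of reproducibility under inexact gradients. For nonconvex losses errors can compound exponentially, so audit protocols ask the trainer to keep a log. The log holds either periodic checkpoints (Jia et al., 2021) or the rounding decisions for intermediate results (Srivastava et al., 2024). Both kinds grow with the model size times the number of steps. Yet Srivastava et al. observe that an auditor uses only a tiny fraction of their entries. We ask: *how many bits must be recorded about a nonconvex training run so that another machine, making errors of its own, can retrace it?*

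**Contributions.** We answer this question in terms of an entropy $h$ of the run (Definition 2.2).

1. **A short log suffices.** A log of $(1+\epsilon)h$ bits lets a second machine recover every iterate. Hardware errors are amplified only polynomially in the number of steps, independently of the dimension. Training is not modified. For gradient descent with stable step sizes, $h$ is at most a constant times the accumulated negative curvature.
2. **The log is a certificate.** Given any string, honest or not, the replayer either rejects or outputs a valid run whose per-step errors are at most six times the hardware error.
3. **The length is optimal.** For every sequence of quadratic losses, every scheme needs about $h$ bits. Under uniform rounding errors, the same holds run by run for every smooth nonconvex problem. These comparisons allow a polynomial change in the tolerance, which is dimension-free in the first case and includes a factor $\sqrt d$ in the second.

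**Proof Techniques.** It is natural to record the coordinates of each iterate along the unstable directions. However, the two machines compute different Hessians at different points, so they do not agree on those directions. We instead record shared random projections of the iterate, modulo a small range. Each machine interprets them in a low-dimensional subspace of its own, and we show that these subspaces need not be close. The replayer uses the projections to correct a sequence of local affine models. A determinant argument shows that every entry accounts for nearly as much entropy as it takes bits to write.

### 1.1 Related Work

Hardware discrepancies can be prevented by changing how training is done. Srivastava et al. (2024) compute in higher precision and then round, and Arun et al. (2025) fix the order of floating-point operations. Both obtain bitwise agreement, whereas we retrace a given run to a tolerance. Rounding to a randomly shifted grid (Saks and Zhou, 1999; Impagliazzo et al., 2022) makes two executions agree without a log. It also alters the run, by perturbations that exceed the hardware error by a factor polynomial in the dimension.

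The closest mathematical results are the data-rate theorems of control theory. They relate the rate needed to track or stabilize a system to its expansion (Tatikonda and Mitter, 2004; Nair et al., 2004; Matveev and Pogromsky, 2016). They concern asymptotic rates in a fixed dimension, with a model known exactly at both ends. Our bound holds for a single finite run, has no overhead in the dimension, and gives each end only its own inexact view of the model.

Several of our tools are known. Sending residues to a decoder with side information follows Wyner and Ziv (1976), and Boufounos (2012) combines it with random projections. The replayer is a set-membership estimator (Bertsekas and Rhodes, 1971). The counting argument is an elliptical potential argument, as in Abbasi-Yadkori et al. (2011). We absorb Taylor remainders into a stabilized linearization so that they do not compound, as Pfrommer et al. (2023) do in trajectory optimization. Our nonlinear lower bound is a finite-time relative of the entropy formula for random maps (Ledrappier and Young, 1988), stated in the pointwise style of Kontoyiannis (2000).

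## 2 Setting

A training script consists of an initial point $w_0\in\mathbb R^d$ and update maps $F_0,\dots,F_{T-1}:\mathbb R^d\to\mathbb R^d$. For stochastic gradient descent with a fixed batch order, $F_t(w)=w-\eta_t\nabla f_t(w)$, where $f_t$ is the loss on batch $t$. Optimizer state, such as momentum, may be included in $w$.

**Assumption 2.1 (Smoothness).** For all $t,x,y$, we have $\|DF_t(x)\|\le L$ and $\|DF_t(x)-DF_t(y)\|\le\rho\|x-y\|$, where $L\ge1$.

**Definition 2.1 (Run).** A sequence $w=w_{0:T}$ starting at $w_0$ is a *$\delta$-run* if $\|w_{t+1}-F_t(w_t)\|\le\delta$ for all $t<T$.

**Definition 2.2 (Entropy).** Given a run $w$, let $A_t=DF_t(w_t)$. Its *response operator* $\Phi\in\mathbb R^{dT\times dT}$ maps $\xi_{0:T-1}$ to $e_{1:T}$, where $e_0=0$ and $e_{t+1}=A_te_t+\xi_t$. Its *entropy at threshold* $\theta>0$ is
$$h_\theta(w)=\sum_j\log^+\frac{\sigma_j(\Phi)}{\theta}.$$

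Thus $h_\theta$ counts only error patterns that are amplified by more than $\theta$. The next bound, proved in Appendix C, shows that flat and contracting directions contribute nothing.

**Proposition 2.1.** If $\theta\ge3T$, then $h_\theta(w)\le\sum_t\sum_i\log^+\sigma_i(A_t)$. In particular, for gradient steps with $\eta_t\nabla^2f_t\preceq2I$,
$$h_\theta(w)\le\frac1{\ln2}\sum_t\eta_t\operatorname{tr}\big(\nabla^2f_t(w_t)\big)_-,$$
where $\operatorname{tr}(\cdot)_-$ sums the magnitudes of the negative eigenvalues.

**Oracle Model and Problem Desideratum.** A *scheme* consists of a logger and a replayer, who share a random seed that is independent of the run. The logger sees the run and writes a binary string. The replayer sees that string and outputs a sequence $x_{0:T}$. Each party accesses the script through its own machine.

**Oracle 2.1 (Machine).** On query $(t,x)$, a machine returns a vector within $\delta$ of $F_t(x)$ and a matrix within $\lambda$ of $DF_t(x)$. Its errors may depend arbitrarily on the run and on the queries so far. It has no other access to the seed.

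**Desideratum 1.** For every $\delta$-run and every pair of machines, achieve $\max_t\|x_t-w_t\|\le r$ with probability $1-p$ over the seed, using as short a log as possible.

**Notation.** Norms are Euclidean or operator norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. We write $\log$ for the base-two logarithm and $\log^+=\max\{\log,0\}$. A *path of length $t$* is a sequence $e=e_{0:t}$ with $e_0=0$. Its *defect* under matrices $B=(B_s)$ is
$$D_B(e)=\Big(\sum_{s<t}\|e_{s+1}-B_se_s\|^2\Big)^{1/2}.$$

## 3 Algorithm

The scheme takes a threshold $\theta\ge1$, an integer entropy budget $H\ge1$, an integer resolution $b\ge1$, and a failure probability $p\in(0,1)$. Set
$$M=H+1,\qquad \gamma=\sqrt{2H+1}+\sqrt{2\ln(2TM/p)},\qquad \nu=44\gamma\theta\sqrt M,\qquad K=\frac{2^{b+4}M\nu}{p},$$
$$\Delta=16\delta\sqrt T,\qquad q=\gamma\theta\Delta,\qquad R=4LK\Delta,\qquad n=\lceil\log(8LK/\theta)\rceil .$$
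Here $K$ is the amplification that we tolerate, $q$ is the quantization step, and $R$ is the radius within which a local model is trusted. The seed consists of independent vectors $g_{t,j}\sim\mathcal N(0,I_d)$ for $1\le t\le T$ and $1\le j\le M$.

Both parties use the following routine to find the directions in which the error at step $t$ can be large.

> **Algorithm 1: Subspace$(B_0,\dots,B_{t-1})$**
>
> 1. For paths of length $t$, define $S(e)^2=\frac1{K^2T}\sum_{s<t}\|e_s\|^2$ and $W_B(e)^2=D_B(e)^2+S(e)^2$.
> 2. Return the orthogonal projection onto the $\min\{H,d\}$ longest principal axes of the ellipsoid $\{e_t:W_B(e)\le1\}$.

The logger keeps projections $\Pi_s$ and a list $\mathcal I$ of the seed vectors used so far. It measures paths in the norm
$$N_B(e)^2=D_B(e)^2+\nu^{-2}\sum_{(s,j)\in\mathcal I}\langle g_{s,j},\Pi_se_s\rangle^2 .$$
A path of small norm is a deviation that neither the dynamics nor the current log rules out. The logger writes an entry whenever such a deviation can be large.

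> **Algorithm 2: Log$(w)$**
>
> Start with $\mathcal I=\emptyset$. For $t=1,\dots,T$:
>
> 1. Query the machine at $(t-1,w_{t-1})$ to get a matrix $\tilde A_{t-1}$. Set $\Pi_t=\text{Subspace}(\tilde A_{0:t-1})$.
> 2. While some path of length $t$ has $\|e_t\|>\frac K2N_{\tilde A}(e)$:
>    - Take the next unused $g_{t,j}$ and add $(t,j)$ to $\mathcal I$.
>    - Let $z_{t,j}$ be the integer nearest to $\langle g_{t,j},w_t\rangle/q$. Write the entry $(t,\ z_{t,j}\bmod2^n)$.
>    - If $|\mathcal I|=M$, halt.

The replayer maintains a convex set of trajectories consistent with its local models and with the log.

> **Algorithm 3: Replay(log)**
>
> Start with $u_0=w_0$ and $\mathcal C_0=\{w_0\}$. For $t=1,\dots,T$:
>
> 1. Query the machine at $(t-1,u_{t-1})$ to get $(y,\hat A_{t-1})$. Set $\hat F_{t-1}(x)=y+\hat A_{t-1}(x-u_{t-1})$ and $\hat\Pi_t=\text{Subspace}(\hat A_{0:t-1})$.
> 2. Let $\mathcal C_t^-$ be the set of $x_{0:t}$ such that
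> $$x_{0:t-1}\in\mathcal C_{t-1},\qquad\|x_{t-1}-u_{t-1}\|\le R,\qquad\|x_t-\hat F_{t-1}(x_{t-1})\|\le4\delta .$$
> Find a member of $\mathcal C_t^-$ and let $u_t$ be its last point.
> 3. For the $j$-th entry stamped $t$, let $\hat z_{t,j}$ be the integer with the logged residue that is nearest to $\langle g_{t,j},u_t\rangle/q$. Let $\mathcal C_t$ consist of the members of $\mathcal C_t^-$ that satisfy, for each such entry,
> $$\big|\langle g_{t,j},\,u_t+\hat\Pi_t(x_t-u_t)\rangle-q\hat z_{t,j}\big|\le10q.\tag{3.1}$$
>
> Return a member of $\mathcal C_T$. Reject if any search for a member fails.

## 4 Algorithm Analysis

Define the amplification factor
$$\kappa=R/\delta=O\big(2^bL\theta H^2\sqrt{T\log(2T/p)}\,/\,p\big).$$
It does not depend on $d$. Running times count real arithmetic operations and eigendecompositions.

**Theorem 1.** Suppose that Assumption 2.1 holds, $\rho\delta\kappa^2\le1$ and $\lambda\kappa\le1/2$. Let $w$ be a $\delta$-run with $h_\theta(w)\le H$. For any two machines, with probability at least $1-p$:

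- **(a)** The log has at most $\big(1+\frac Cb\log\frac{2LTH}p\big)\,h_\theta(w)$ bits, where $C$ is a universal constant.
- **(b)** The replayer outputs $x$ with $\max_t\|x_t-w_t\|\le\kappa\delta$. Each party makes $T$ queries and runs in time $\mathrm{poly}(d,T,H,\log\kappa)$.

Moreover:

- **(c)** For every seed and every string, the replayer either rejects or outputs a $6\delta$-run.

For $\epsilon\in(0,1]$, taking $b=\lceil\frac C\epsilon\log\frac{2LTH}p\rceil$ gives a log of at most $(1+\epsilon)h_\theta(w)$ bits, with $\kappa=\theta\,(2LTH/p)^{O(1/\epsilon)}$.

The converse applies to arbitrary schemes, including those with exact machines and unlimited computation.

**Theorem 2.** Fix a tolerance $r>0$, and generate a $\delta$-run by $w_{t+1}=F_t(w_t)+\xi_t$ in either of the following ways.

- **(a)** The maps $F_t$ are affine, and $\theta=2r\sqrt T/\delta$. The vector $\xi$ is uniform on the ball of radius $\delta$ in the span of the right singular vectors of $\Phi$ with singular value above $\theta$.
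- **(b)** The maps $F_t$ satisfy Assumption 2.1 with $2\rho r^2d^{3/2}T\le\delta$, and $\theta=3r\sqrt{dT}/\delta$. The coordinates of $\xi$ are independent and uniform on $[-\delta/\sqrt d,\delta/\sqrt d]$.

Let $\ell$ be the length of the log written by any scheme, and let $x$ be its output. Then for every $z\ge0$,
$$\mathbb P\Big[\max_t\|x_t-w_t\|\le r\ \text{ and }\ \ell+2\log(\ell+1)\le h_\theta(w)-z\Big]\le5\cdot2^{-z}.$$

When the hypotheses of Theorems 1 and 2(b) hold with the same $\theta$, our scheme competes with any other on individual runs. Suppose the other scheme replays a run within $r$ from $\ell$ bits. Outside an event of probability $p+5\cdot2^{-z}$, ours replays that run within $r\sqrt d\,(2LTH/p)^{O(1/\epsilon)}$ from at most $(1+\epsilon)(\ell+2\log(\ell+1)+z)$ bits.

In the worst case, we obtain the leading constant with no loss in the dimension.

**Corollary 4.1.** Consider gradient steps satisfying Assumption 2.1, with $\eta_t\|\nabla^2f_t\|\le1$ and with at most $k$ negative eigenvalues in each Hessian, where $1\le k\le d$. Under the precision conditions of Theorem 1, $(1+\epsilon)kT$ bits suffice for tolerance $\delta\,(2kT/p)^{O(1/\epsilon)}$. Any scheme with tolerance $r$ and failure probability at most $1/2$ needs
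$$k\big(T-\log(4r\sqrt T/\delta)\big)-O(\log(2kT))$$
bits on some run in this class.

*Proof.* Proposition 2.1 gives $h_{3T}\le kT$, so Theorem 1 applies with $H=kT$ and $L=2$. For the lower bound, take $\eta_t=1$ and $f_t(w)=-\frac12\|Pw\|^2$, with $P$ an orthogonal projection of rank $k$. Then $(I+P)^{T-1}$ is a block of $\Phi$, so $\sigma_k(\Phi)\ge2^{T-1}$. Apply Theorem 2(a) with $z=4$. ∎

### 4.1 Analysis Overview

Assume the hypotheses of Theorem 1. The proof has three steps, each carried out in Appendix A. For a path of length $t$, define
$$|e|_*=\max\Big\{D_A(e),\ \max_{s<t}\|e_s\|/K\Big\}.$$

**Errors lie near a low-dimensional subspace.** Either machine can find a suitable subspace from its own Jacobians.

**Proposition 4.2.** Suppose $\|B_s-A_s\|\le1/(K\sqrt T)$ for all $s<t$, and let $\Pi=\text{Subspace}(B_{0:t-1})$. Then every path of length $t$ satisfies $\|(I-\Pi)e_t\|\le9\theta|e|_*$.

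**Few entries control the linearized dynamics.** Appendix A.2 defines an event $\mathcal E$, of probability at least $1-p$, on which the seed behaves typically. On $\mathcal E$, each entry multiplies a determinant by at least $4^{b+1}$, and the entropy limits the total growth.

**Proposition 4.3.** On $\mathcal E$, the logger writes at most $h_\theta(w)/b$ entries. Moreover, every path of length $t$ satisfies $\|e_t\|\le KN_A(e)$, where $N_A$ includes the entries stamped $1,\dots,t$.

**Taylor remainders do not compound.** While a candidate trajectory stays close to the run, its Taylor remainder is no larger than one more hardware error. Proposition 4.3 then keeps it equally close for another step.

**Proposition 4.4.** On $\mathcal E$, for every $t$, we have $w_{0:t}\in\mathcal C_t$ and $\|u_t-w_t\|\le R/2$. Every $x\in\mathcal C_t$ satisfies $\max_{s\le t}\|x_s-w_s\|\le K\Delta$.

### 4.2 Discussion

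The upper and lower bounds evaluate the entropy at polynomially different thresholds. They do not determine the optimal length at one fixed tolerance when many singular values lie between those thresholds. The scheme also needs smooth updates and Jacobians that are accurate in operator norm. Its running time and constants are too large for current networks. Whether a comparably short log can be produced and replayed at about the cost of training remains open.

## Appendix A. Formal Analysis

The precision conditions say that $\rho R^2\le\delta$ and $\lambda R\le\delta/2$. They have two consequences. First, the local models are accurate:
$$\|x-u_s\|\le R\quad\Longrightarrow\quad\|\hat F_s(x)-F_s(x)\|\le\delta+\lambda R+\tfrac12\rho R^2\le2\delta.\tag{A.1}$$
Second, any matrix $B_s$ returned for step $s$ at a point within $R/2$ of $w_s$ satisfies
$$\|B_s-A_s\|\le\lambda+\tfrac12\rho R\le\delta/R\le1/(K\sqrt T).\tag{A.2}$$
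In particular, Proposition 4.2 always applies to the logger's projections.

### A.1 Proof of Proposition 4.2

The hypothesis on $B$ gives
$$|D_A(e)-D_B(e)|\le S(e)\le\max_{s<t}\|e_s\|/K.\tag{A.3}$$
Since $h_\theta(w)\le H$, at most $H$ singular values of $\Phi$ exceed $2\theta$. The same holds for its submatrix $\xi_{0:t-1}\mapsto e_t$. Hence there is a subspace $V$ of dimension at most $H$ such that every path satisfies
$$\operatorname{dist}(e_t,V)\le2\theta D_A(e)\le2\theta\big(D_B(e)+S(e)\big)\le2\sqrt2\,\theta W_B(e).$$
The ellipsoid of Algorithm 1 therefore lies within $2\sqrt2\,\theta$ of $V$. Among subspaces of a given dimension, the span of the longest principal axes approximates an ellipsoid best. Thus
$$\|(I-\Pi)e_t\|\le2\sqrt2\,\theta W_B(e)\le2\sqrt2\,\theta\big(D_A(e)+2S(e)\big)\le9\theta|e|_*.\qquad∎$$

### A.2 The good event

Let $U_t$ be the span of the range of $\Pi_t$, the range of $\hat\Pi_t$, and the vector $u_t-w_t$. Omit any object that is undefined because a party has halted. Then $\dim U_t\le2H+1$.

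Entries stamped before $t$ depend on the seed only through $(g_{s,j})_{s<t}$. The same is therefore true of $U_t$, which is independent of the vectors $g_{t,j}$. Gaussian concentration and a union bound show that, with probability at least $1-p/2$,
$$|\langle g_{t,j},v\rangle|\le\gamma\|v\|\quad\text{for all }t,\ j\text{ and }v\in U_t.\tag{A.4}$$

Each time the logger's loop condition holds, fix a path $e$ witnessing it before the next vector $g$ is read. Conditionally on the past, $\langle g,\Pi_te_t\rangle$ is a centered Gaussian with standard deviation $\|\Pi_te_t\|$. There are at most $M$ entries. So with probability at least $1-p/2$, every entry satisfies
$$|\langle g,\Pi_te_t\rangle|\ge\frac p{2M}\|\Pi_te_t\|.\tag{A.5}$$

Let $\mathcal E$ be the event that (A.4) and (A.5) both hold.

### A.3 Proof of Proposition 4.3

**Comparing the norms.** Consider any moment during step $t$. All earlier loops have ended, and $N_{\tilde A}$ can only increase when a path is extended or an entry is added. Hence every path of length $t$ satisfies $\|e_s\|\le\frac K2N_{\tilde A}(e)$ for $s<t$. By (A.3), $|N_A(e)-N_{\tilde A}(e)|\le\frac12N_{\tilde A}(e)$. It follows that
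$$\tfrac12N_{\tilde A}(e)\le N_A(e)\le\tfrac32N_{\tilde A}(e),\qquad|e|_*\le N_A(e).\tag{A.6}$$
In particular, once the loop at step $t$ ends, $\|e_t\|\le KN_A(e)$ for every path.

**Each entry is informative.** Take the witness for an entry, and scale it so that $N_A(e)=1$ before the entry is added. By (A.6), $\|e_t\|>K/3$ and $|e|_*\le1$. Proposition 4.2 and $K\ge108\theta$ give
$$\|\Pi_te_t\|\ge K/3-9\theta\ge K/4.$$
By (A.5),
$$|\langle g,\Pi_te_t\rangle|\ge\frac{pK}{8M}=2^{b+1}\nu.\tag{A.7}$$

**Counting entries.** Suppose there are $m\le M$ entries. Let $a_i\in\mathbb R^{dT}$ represent the functional $e\mapsto\langle g,\Pi_te_t\rangle$ of entry $i$, and set
$$J_i=\Phi^{-\top}\Phi^{-1}+\nu^{-2}\sum_{l\le i}a_la_l^\top .$$
Extend the witness for entry $i$ to length $T$ by $e_{s+1}=A_se_s$ for $s\ge t$. This adds no defect, and no earlier entry involves a time after $t$, so $e^\top J_{i-1}e=1$. By Cauchy–Schwarz and (A.7),
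$$\frac{\det J_i}{\det J_{i-1}}=1+\frac{a_i^\top J_{i-1}^{-1}a_i}{\nu^2}\ge\frac{\langle a_i,e\rangle^2}{\nu^2}\ge4^{b+1}.$$

Let $G$ have rows $a_1,\dots,a_m$. By (A.4), each row has norm at most $\gamma$, so $\|G\|\le\gamma\sqrt M\le\nu/\theta$. Therefore
$$4^{(b+1)m}\le\frac{\det J_m}{\det J_0}=\det\big(I_m+\nu^{-2}G\Phi\Phi^\top G^\top\big)\le\prod_{j\le m}\Big(1+\frac{\sigma_j(\Phi)^2}{\theta^2}\Big)\le2^m\,4^{h_\theta(w)},$$
where $\sigma_j(\Phi)=0$ for $j>dT$. Hence $m\le h_\theta(w)/b<M$. The logger never halts early, so every loop ends, which proves the second claim. ∎

### A.4 Proof of Proposition 4.4

We induct on $t$, adding the following claim: for every $x\in\mathcal C_t$, the path $e=x-w_{0:t}$ satisfies
$$|\langle g_{s,j},\Pi_se_s\rangle|\le38q\quad\text{for all entries }(s,j)\text{ with }s\le t.\tag{A.8}$$
The case $t=0$ is trivial. Assume all claims hold up to $t-1$. By (A.2), Proposition 4.2 applies to both $\Pi_t$ and $\hat\Pi_t$.

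**Step 1: before reading the log.** Since $\|u_{t-1}-w_{t-1}\|\le R/2$, (A.1) gives $\|w_t-\hat F_{t-1}(w_{t-1})\|\le3\delta$. Thus $w_{0:t}\in\mathcal C_t^-$.

Take any $x\in\mathcal C_t^-$ and let $e=x-w_{0:t}$. By (A.1), $x$ is a $6\delta$-run up to time $t$. By induction, $\|e_s\|\le K\Delta\le R$ for $s<t$. Taylor's theorem gives, for $s<t$,
$$\|e_{s+1}-A_se_s\|\le6\delta+\delta+\tfrac12\rho R^2\le8\delta .$$
Consequently
$$D_A(e)\le\Delta/2,\qquad|e|_*\le\Delta,\qquad\|e_t\|\le LK\Delta+8\delta\le R/2,\tag{A.9}$$
and Proposition 4.2 yields
$$\|(I-\Pi_t)e_t\|\le9\theta\Delta,\qquad\|(I-\hat\Pi_t)e_t\|\le9\theta\Delta.\tag{A.10}$$
These bounds apply in particular to the member whose last point is $u_t$. Hence $\|u_t-w_t\|\le R/2$.

**Step 2: the residues are decoded correctly.** Fix an entry $(t,j)$ and write $g=g_{t,j}$. By (A.4),
$$\Big|z_{t,j}-\frac{\langle g,u_t\rangle}q\Big|\le\frac12+\frac{\gamma R}{2q}=\frac12+\frac{2LK}\theta<2^{n-1}.$$
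Therefore $\hat z_{t,j}=z_{t,j}$.

**Step 3: the run remains feasible.** We have
$$u_t+\hat\Pi_t(w_t-u_t)=w_t+(I-\hat\Pi_t)(u_t-w_t).$$
The last term lies in $U_t$ and has norm at most $9\theta\Delta$. At $x=w_{0:t}$, the left side of (3.1) is therefore at most $q/2+9\gamma\theta\Delta=9.5q$. So $w_{0:t}\in\mathcal C_t$.

**Step 4: every feasible trajectory is close.** Take $x\in\mathcal C_t$ and let $e=x-w_{0:t}$. Both $x$ and $w_{0:t}$ satisfy (3.1), so $|\langle g,\hat\Pi_te_t\rangle|\le20q$.

The vector $(\Pi_t-\hat\Pi_t)e_t$ lies in $U_t$, and by (A.10) its norm is at most $18\theta\Delta$. Since (A.4) is uniform over $U_t$, it applies even though $x$ depends on $g$. Thus $|\langle g,\Pi_te_t\rangle|\le20q+18q$, which proves (A.8) at time $t$. Earlier entries are covered by induction.

Combining (A.8) and (A.9),
$$N_A(e)^2\le\frac{\Delta^2}4+\frac{M(38q)^2}{\nu^2}=\Big(\frac14+\frac{38^2}{44^2}\Big)\Delta^2\le\Delta^2 .$$
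Proposition 4.3 gives $\|e_t\|\le K\Delta$, completing the induction. ∎

### A.5 Concluding the proof of Theorem 1

**Part (a).** Each entry takes $\lceil\log T\rceil+n\le b+C\log(2LTH/p)$ bits. By Proposition 4.3, there are at most $h_\theta(w)/b$ entries.

**Part (b).** Accuracy follows from Proposition 4.4, since $K\Delta\le R=\kappa\delta$. Algorithm 1 and the logger's test are eigenvalue computations for quadratic forms in at most $dT$ variables.

The replayer's sets are defined by explicit convex constraints. They lie in a known ball of radius $O(LR\sqrt T)$. The run satisfies the three kinds of constraint with slacks $R/2$, $\delta$ and $q/2$, respectively. Since $\|\hat A_s\|\le2L$ and $\|\hat\Pi_sg_{s,j}\|\le\gamma$, each set contains the ball of radius $\delta/(3L)$ around the run, in the variables $x_{1:t}$. The ellipsoid method therefore finds a member in $\mathrm{poly}(d,T,H,\log\kappa)$ operations. A search is declared failed if it exceeds this bound.

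**Part (c).** Every $x\in\mathcal C_T$ satisfies $\|x_s-u_s\|\le R$ and $\|x_{s+1}-\hat F_s(x_s)\|\le4\delta$ for all $s<T$. Inequality (A.1) holds for every seed and string, so $x$ is a $6\delta$-run. ∎

## Appendix B. Lower Bounds

We first show that the random run is unlikely to stay close to any fixed run of high entropy.

**Lemma B.1.** In either setting of Theorem 2, every run $v$ in the support satisfies
$$\mathbb P\big[\max_t\|w_t-v_t\|\le2r\big]\le\mathrm e\cdot2^{-h_\theta(v)}.$$

*Proof.* Let $\Phi$ be the response operator of $v$, and let $\sigma_1,\dots,\sigma_k$ be its singular values above $\theta$. We may assume $k\ge1$. Write $\xi(w)=(w_{t+1}-F_t(w_t))_{t<T}$, and identify runs with their coordinates $w_{1:T}$. On the event in question, $\|w-v\|\le2r\sqrt T$.

**Setting (a).** Here $w-v=\Phi(\xi(w)-\xi(v))$. The event confines $\xi(w)$ to a $k$-dimensional ellipsoid with semi-axes $2r\sqrt T/\sigma_j=\delta\theta/\sigma_j$. Its volume relative to the ball of radius $\delta$ is $\prod_{j\le k}\theta/\sigma_j=2^{-h_\theta(v)}$.

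**Setting (b).** Let $N=dT$, $s=\delta/\sqrt d$ and $Q=[-s,s]^N$. The map $w\mapsto\xi(w)$ is a triangular bijection with unit Jacobian determinant. Hence $w$ has density $1/\operatorname{vol}(Q)$ on $\{w:\xi(w)\in Q\}$.

Its linearization $\zeta(w)=\xi(v)+\Phi^{-1}(w-v)$ also preserves volume. On the event, Taylor's theorem gives
$$\|\zeta(w)-\xi(w)\|_\infty\le2\rho r^2\le s/N,$$
so $\zeta(w)\in Q'=(1+1/N)Q$. Change variables to $\zeta$ and use $\operatorname{vol}(Q')\le\mathrm e\operatorname{vol}(Q)$. The probability is then at most
$$\mathrm e\cdot\mathbb P_{\zeta\sim\mathrm{Unif}(Q')}\big[\|\Phi(\zeta-\xi(v))\|\le2r\sqrt T\big].$$

This last event confines the component of $\zeta$ along the $j$-th right singular vector of $\Phi$ to an interval of length $4r\sqrt T/\sigma_j$. Ball (1989) proved that every central section of the unit cube of codimension $k$ has volume at most $2^{k/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. The first $k$ components therefore have joint density at most $(\sqrt2/(2s))^k$. The probability is at most
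$$\mathrm e\prod_{j\le k}\frac{2\sqrt2\,r\sqrt T}{s\,\sigma_j}\le\mathrm e\prod_{j\le k}\frac\theta{\sigma_j}=\mathrm e\cdot2^{-h_\theta(v)}.\qquad∎$$

**Proof of Theorem 2.** Give the replayer an exact machine, which is a valid instance of Oracle 2.1. Condition on the seed and on the replayer's private randomness. Its output is now a function $x(c)$ of the log $c$, and the law of the run is unchanged.

For a string $c$ of length $l$, let $E_c$ be the set of runs in the support that stay within $r$ of $x(c)$ and have $h_\theta\ge l+2\log(l+1)+z$. If $E_c$ contains a run $v$, then all of $E_c$ stays within $2r$ of $v$. Lemma B.1 gives
$$\mathbb P[E_c]\le\frac{\mathrm e\,2^{-l-z}}{(l+1)^2}.$$
The event in the theorem is contained in $\bigcup_cE_c$. There are $2^l$ strings of length $l$, so its probability is at most $\mathrm e\,\frac{\pi^2}6\,2^{-z}\le5\cdot2^{-z}$. ∎

## Appendix C. Proof of Proposition 2.1

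For a matrix $X$, let
$$\varphi(X)=\sum_i\log^+\sigma_i(X)=\max_{k\ge0}\log\prod_{i\le k}\sigma_i(X).$$
Products of leading singular values are submultiplicative, so $\varphi(XY)\le\varphi(X)+\varphi(Y)$. Also, $\varphi$ vanishes on contractions, and $\varphi(X\oplus I)=\varphi(X)$.

We factor $\Phi/T$ as follows. Given the input $\xi_{0:T-1}$, adjoin a register $y=0$. For $t=0,\dots,T-1$, apply three linear maps, each acting as the identity on all other registers:

1. Replace $y$ by $A_ty$.
2. Replace $y$ by $y+\xi_t/\sqrt T$, and discard $\xi_t$.
3. Append $y/\sqrt T$ to the output.

Finally discard $y$. After round $t$ we have $y=e_{t+1}/\sqrt T$, so the output is $\Phi\xi/T$.

The maps in steps 2 and 3 have norm $\sqrt{1+1/T}$. The product of these $2T$ norms is less than $3$. Dividing each of these maps by its norm and using subadditivity gives, for $\theta\ge3T$,
$$h_\theta(w)=\varphi(\Phi/\theta)\le\sum_t\varphi(A_t).$$

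For a gradient step, the singular values of $A_t$ are $|1-\eta_t\mu|$, where $\mu$ ranges over the eigenvalues of $\nabla^2f_t(w_t)$. If $\eta_t\mu\le2$, this exceeds one only when $\mu<0$. In that case $\log(1+\eta_t|\mu|)\le\eta_t|\mu|/\ln2$. ∎
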